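# A Sublinear Perspective on Byte-Pair Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Byte-Pair Encoding (BPE) is trained either by scanning the corpus once per merge or by holding the corpus in memory. We show that this is the price of finding the most frequent pair *exactly*. Call a merge sequence ε-greedy if each merge saves, on the whole corpus, at least $1-\varepsilon$ times as much as the best merge available at that step. For an arbitrary string of length $N$, we compute an ε-greedy sequence that continues until no merge saves $f$ symbols in time $(N/f)\cdot\mathrm{poly}(1/\varepsilon,\log(N/f))$. The dependence on $N/f$ is optimal up to logarithms. On bytes, with a budget of $M$ merges, training therefore takes time $M\cdot\mathrm{poly}(1/\varepsilon,\log M)$, independent of $N$, and keeps the approximation ratio of greedy BPE up to a factor $1-\varepsilon$.

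For $\varepsilon=0$ we prove the opposite. Exact greedy training is P-complete on byte strings. Moreover, any algorithm that makes $p\le cM/\log N$ passes needs $\Omega(N/(p^4\log^5N))$ bits of memory, whereas $M$ passes need only $O(M^2\log N)$ bits.

## 1 Introduction

Byte-Pair Encoding (Gage, 1994; Sennrich et al., 2016) builds a subword vocabulary by repeatedly merging the most frequent adjacent pair of tokens. Zouhar et al. (2023) cast this procedure as a greedy algorithm for a combinatorial problem and studied how good and how fast it is. Its worst-case quality is now known. The problem is APX-complete, and the greedy ratio is exactly $\frac12(1-e^{-2})$ (Kozma and Voderholzer, 2026; Baliga et al., 2026).

Less is known about its cost. Zouhar et al. give a slow algorithm, which scans the string once per merge, and a fast one, which stores all of it. They remark that a substantially faster method would have to leave part of the string unread, and they examine a non-iterative heuristic only to argue against it. Expected linear time is attainable (Larsson and Moffat, 2000), and later work reduces the working space, but it keeps the text or a grammar for it in memory (Bille et al., 2017; Sakai et al., 2019; Köppl et al., 2019). Morgan (2024) applies non-interfering merges in batches and evaluates this empirically. Rajaraman et al. (2024) analyze a variant on Markov sources that spends fresh data on each merge. Sublinear algorithms can estimate run-length and Lempel–Ziv compressibility (Raskhodnikova et al., 2013), but they return a number and not a vocabulary. To our knowledge, neither a sublinear guarantee for the merges of BPE on arbitrary strings nor a lower bound on its passes was known.

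We prove that if each merge may fall short of the best one by a factor $1-\varepsilon$, the length of the corpus drops out of the cost of training (Theorem 4.4 and Corollary 4.5). The guarantee holds for every merge and is measured on the full string. It assumes no source model, no word boundaries and no bound on token length. Running ordinary BPE on a subsample does not achieve it: that can fail with $\Theta(M^2)$ sampled characters (Proposition B.1).

We then prove that the slack is necessary. When $N$ is large compared with $M$, an exact trainer must make nearly one pass per merge or use memory close to $N$ (Theorem 5.1). Exact training also has no efficient parallel algorithm unless NC = P (Theorem 5.2). For byte strings the picture is as follows.

| Output | Passes | Memory | Source |
|---|---|---|---|
| greedy | $M$ | $O(M^2\log N)$ bits | folklore (§5) |
| greedy | 1 | $O(N)$ words | Larsson and Moffat (2000) |
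| greedy | $p\le cM/\log N$ | $\Omega(N/(p^4\log^5N))$ bits are necessary | Theorem 5.1 |
| ε-greedy | 1 | $M\cdot\mathrm{poly}(1/\varepsilon,\log M)$ words | Corollary 4.5 |

Several ingredients are borrowed. Geometric thresholds come from parallel set cover (Berger et al., 1994). Splitting the tokens into left and right classes, with runs treated separately, comes from recompression (Jeż, 2015). Discarding the ends of a parsed substring is standard in locally consistent parsing (Mehlhorn et al., 1997), and our estimator telescopes as in multilevel Monte Carlo (Giles, 2008). The pass bound reduces from pointer chasing (Nisan and Wigderson, 1993). Its closest analogues are the P-completeness of LZ78 (De Agostino, 1994) and the pass bound for the lexicographically first maximal independent set (Assadi et al., 2019).

## 2 Formalizing Approximately Greedy BPE

### 2.1 A Worked Example

In *banana bandana*, the pairs *an*, *na* and *ba* can be merged 4, 3 and 2 times. Greedy BPE must start with $[a,n]$. With slack $\varepsilon=1/4$ we may start with $[n,a]$, after which $[b,a]$ is a best merge. These two merges cannot interfere, because $a$ is on the right in both. They can be applied in a single step, which gives `ba na na _ ba n d a na`.

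Now suppose that we see only a window of a long string. Its tokens may depend on distant characters. The merges $[c_1,c_2],[c_2,c_3],\dots,[c_M,c_{M+1}]$ bracket $c_1c_2\cdots c_{M+1}$ and $c_2\cdots c_{M+1}$ differently from beginning to end. Even the single merge $[a,a]$ makes the token before $b$ in $a^nb$ depend on the parity of $n$. Finally, tokens may be longer than the window. We handle the first problem by using few simultaneous steps, the second by tracking runs without their alignment, and the third by sampling windows of many lengths.

### 2.2 Merges

We use the formalism of Zouhar et al. (2023). A **token** is a letter of the alphabet $\Sigma$ or a **merge** $[a,b]$ of two tokens. Its **yield** is the string of letters it spells. For a token string $y$, $\mathrm{Apply}_{[a,b]}(y)$ replaces occurrences of $ab$ by $[a,b]$ from left to right. A merge sequence $\boldsymbol\mu$ is applied one merge at a time, and its **compression utility** is $\kappa_x(\boldsymbol\mu)=|x|-|\mathrm{Apply}_{\boldsymbol\mu}(x)|$. We write $\boldsymbol\mu^\star$ for an optimal valid sequence of length $M$.

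A **boundary** is a gap between two adjacent tokens, and these tokens are its **pair**. Each replacement erases one boundary. A **run** is a string $a^r$ of equal tokens.

**Definition 2.1.** The **gain** of $\mu=[a,b]$ on $y$ is $g_y(\mu)=|y|-|\mathrm{Apply}_\mu(y)|$. Equivalently, it is the largest number of disjoint occurrences of $ab$ in $y$. We write $g^*(y)=\max_\mu g_y(\mu)$.

We regard $g_y$ as a vector indexed by merges. Its entries sum to at most $|y|$.

### 2.3 The Training Problem

**Definition 2.2.** Let $y_0=x$ and $y_i=\mathrm{Apply}_{\mu_i}(y_{i-1})$. The sequence $\langle\mu_1,\dots,\mu_m\rangle$ is **ε-greedy** for $x$ if
$$g_{y_{i-1}}(\mu_i)\ \ge\ (1-\varepsilon)\,g^*(y_{i-1})\ >\ 0\qquad\text{for every } i.$$
It has **floor** $f$ if $g^*(y_m)<f$.

The case $\varepsilon=0$ is greedy BPE with arbitrary tie-breaking. The floor is the usual minimum-frequency stopping rule. Given $x\in\Sigma^N$, a floor $0<f\le N$ and $\varepsilon,\delta\in(0,1)$, we seek an ε-greedy sequence with floor $f$, with failure probability at most $\delta$. Throughout, $\rho=N/f$.

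We assume that $N$ is known. Time is measured on a word RAM with random access to $x$, hashing, and unit-cost sampling of geometric variables.

## 3 A Layered Approximation of Greedy BPE

### 3.1 Properties of the Gain

**Proposition 3.1.** For token strings $u$ and $v$, the vector $g_{uv}-g_u-g_v$ is non-negative, and its entries sum to at most 1.

*Proof.* Disjoint occurrences in $u$ and in $v$ remain disjoint in $uv$. Conversely, only one occurrence of one pair crosses the cut. ∎

The next property is a boundary-by-boundary form of the two submodularity properties of Zouhar et al. (2023). See also Baliga et al. (2026, Lemmas 2 and 3).

**Proposition 3.2.** Apply to $x\in\Sigma^*$ a sequence of merges, each with positive gain. Then no merge is repeated, and the gain of the pair at a surviving boundary never increases. In particular, $g^*$ never increases.

*Proof.* Suppose $[a,b]$ is the first merge to be repeated. Its first application leaves no occurrence of $ab$, and every new adjacency involves a token just created. So $a$ or $b$ was created again in between, which is an earlier repetition.

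Hence each merge $\nu=[c,d]$ creates a token that was absent before. Consider a surviving boundary with pair $(a,b)$ before $\nu$ and $(a',b')$ after it. Then $a=d$ if $a'=\nu$, and $a=a'$ otherwise. The same holds for $b$, with $c$ in place of $d$. Undoing $\nu$ thus turns disjoint occurrences of $a'b'$ into disjoint substrings that each contain $ab$. ∎

**Definition 3.3.** A set $\Lambda$ of merges is a **layer** if no member is a constituent of another, and the tokens can be colored *left*, *right* and *self* so that each member is either $[a,b]$ with $a$ left and $b$ right, or $[a,a]$ with $a$ self.

**Proposition 3.4.** Apply the merges of a layer $\Lambda$ to $y$ in any order. At its turn, each $\mu\in\Lambda$ has gain $g_y(\mu)$. The erased boundaries are exactly

1. those whose pair $(a,b)$ has $a\ne b$ and $[a,b]\in\Lambda$, and
2. the first, third, fifth, … inner boundaries of each maximal run of a token $a$ with $[a,a]\in\Lambda$.

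*Proof.* By the coloring, occurrences of different members share no position. The tokens they create are not constituents of members. So applying one member leaves the occurrences of the others unchanged. ∎

### 3.2 The Layered Algorithm for BPE

Set
$$\eta=\varepsilon/3,\qquad Q=1+\lceil\log_{1+\eta}\rho\rceil,\qquad T=\lceil 9\ln(2Q\rho/\delta)\rceil,\qquad R=QT.$$
Below, $y$ is the result of applying all layers chosen so far to $x$. The algorithm accesses $y$ only through estimates of its gains.

> **Algorithm 1: Layered BPE.**
> For $j=Q-1,\dots,0$, run a *phase* with threshold $\theta=f(1+\eta)^j$. A phase consists of $T$ *rounds*, each of which does the following.
> 1. Obtain an estimate $\hat g$ of $g_y$.
> 2. Call $\mu$ a *candidate* if $\hat g(\mu)\ge(1-\eta)\theta$.
> 3. Color each constituent of a candidate left, right or self, uniformly and independently.
> 4. Append to the output all candidates $[a,b]$ with $a$ left and $b$ right, and all candidates $[a,a]$ with $a$ self.

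An estimate is **accurate** if $|\hat g(\mu)-g_y(\mu)|\le\eta\theta$ for all $\mu$.

**Theorem 3.5.** Suppose that $\hat g(\mu)=0$ whenever $g_y(\mu)=0$. Suppose also that, given any history with $g^*(y)\le2\theta$, the next estimate is accurate with probability at least $1-\delta/(2R)$. Then Algorithm 1 outputs $R$ layers. With probability at least $1-\delta$, they form an ε-greedy sequence with floor $f$.

*Proof.* Candidates have positive gain, so their constituents occur in $y$. By Proposition 3.2, the candidates themselves do not occur in $y$. Each round therefore outputs a layer of merges with positive gain.

Say that a *failure* occurs if an estimate is inaccurate or a phase ends with $g^*(y)\ge\theta$. Until the first failure we have $g^*(y)\le(1+\eta)\theta\le 2\theta$, because the first threshold is at least $N$ and $g^*$ never increases. So the first failure is an inaccurate estimate with probability at most $\delta/2$.

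Fix a phase, and call a boundary *heavy* if its pair has gain at least $\theta$. By Proposition 3.2, no boundary becomes heavy during the phase. Under an accurate estimate, the pair at every heavy boundary is a candidate. A candidate $[a,b]$ with $a\ne b$ is selected with probability $1/9$ and then erases all its boundaries. A candidate $[a,a]$ is selected with probability $1/3$ and then erases at least half of them.

Let $\Phi$ be the number of heavy boundaries, set to zero after an inaccurate estimate. Each round multiplies $\mathbb E\,\Phi$ by at most $8/9$. If the first failure occurs at the end of this phase, then $\Phi\ge\theta$ at that time. By Markov's inequality, this has probability at most $(8/9)^TN/\theta\le\delta/(2Q)$. Summing over the phases, no failure occurs with probability at least $1-\delta$.

In that case, Proposition 3.4 shows that every merge has gain at least $(1-2\eta)\theta$ at its turn, while the best gain is at most $(1+\eta)\theta$. The ratio is at least $1-3\eta=1-\varepsilon$. The last phase has $\theta=f$, which gives the floor. ∎

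With exact gains, a round consists of sorting and prefix sums. For fixed $\varepsilon$, this already gives a parallel trainer with polylogarithmic depth.

## 4 A Runtime Speed-up

We now implement step 1 without computing $y$. Fix a round, and let $\Lambda_1,\dots,\Lambda_t$ be the layers chosen so far, where $t<R$. A **window** $I$ is an interval of positions of $x$. Let $y[I]$ consist of the tokens of $y$ that lie wholly inside $I$. The letters in $I$ do not determine $y[I]$, but they determine almost all of its gains.

**Definition 4.1.** The **fragments** of $I$ are computed as follows. Start with one fragment, the substring of $x$ in $I$. For each of $\Lambda_1,\dots,\Lambda_t$ in turn:

1. split each fragment into two **parts**, its maximal initial run and the rest;
2. apply the layer to each part separately;
3. delete the first and last token of each result, and take what remains as the new fragments.

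Empty strings are discarded. Let $h_I=\sum_u g_u$, where $u$ ranges over the final fragments.

**Lemma 4.2.** Let $K=4R^2$. For every window $I$, the vector $g_{y[I]}-h_I$ is non-negative, and its entries sum to at most $K-2$.

*Proof.* See Appendix A. ∎

The error does not depend on the length of the window or of its tokens. A window therefore differs from the sum of its two halves by only $O(K)$, and we sample these differences. Set
$$H=\lceil\log_2(4K\rho/\eta)\rceil,\qquad A=\ln(1+2R\rho/\delta),\qquad q=\frac{128\,KHA}{\eta^2\theta}.$$
If $q\ge1$, we read all of $x$ and use the exact gains.

Otherwise, let the windows of **level** $\ell$ be the consecutive blocks of $2^\ell$ positions, the last one possibly shorter. A window $I$ of level $\ell\ge1$ splits into windows $I'$ and $I''$ of level $\ell-1$, where $I''$ may be empty. Sample each window of levels $1,\dots,H$ independently with probability $q$, afresh in every round, and put
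$$\Delta_I=h_I-h_{I'}-h_{I''},\qquad\qquad \hat g=\frac1q\sum_{I\text{ sampled}}\Delta_I .$$

**Lemma 4.3.** This estimate satisfies both hypotheses of Theorem 3.5.

*Proof.* See Appendix A. ∎

**Theorem 4.4.** Let $x$ be any string of length $N$ over any alphabet, and let $\lambda=\ln(3\rho/(\varepsilon\delta))$. With probability at least $1-\delta$, Algorithm 1 with this estimate outputs an ε-greedy sequence for $x$ with floor $f$. In expectation, it reads $O(\rho\lambda^9/\varepsilon^5)$ characters and takes time $O(\rho\lambda^{11}/\varepsilon^6)$. The positions it reads do not depend on $x$, so it can also run in one pass with $O(\rho\lambda^9/\varepsilon^5)$ words of memory in expectation.

*Proof.* Correctness follows from Theorem 3.5 and Lemma 4.3. We have $R=O(\lambda^2/\varepsilon)$ and $H,A=O(\lambda)$. In expectation, a round reads at most $qNH=O(\rho\lambda^7/\varepsilon^4)$ characters, and this also holds when $q\ge1$. The sampled windows are found by geometric skips. Computing $\Delta_I$ takes $O(R|I|)$ dictionary operations, and $\Delta_I$ has $O(|I|)$ nonzero entries. Summing over the $R$ rounds gives the bounds. The sampling rates depend only on $N,f,\varepsilon,\delta$, so all windows can be drawn in advance. ∎

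We next pass from a floor to a budget. For the utility we use the *shadow inequality* of Baliga et al. (2026, Eq. (1) and Lemma 4), which their §5 proves for arbitrary, not necessarily greedy, merges. It states that every sequence $\boldsymbol\mu$ of merges with positive gains satisfies
$$\kappa_x(\boldsymbol\mu^\star)\le2\kappa_x(\boldsymbol\mu)+M\,g^*(\mathrm{Apply}_{\boldsymbol\mu}(x)).\tag{1}$$

**Corollary 4.5.** Fix the alphabet, and let $N\ge2$. In expected time $M\cdot\mathrm{poly}(1/\varepsilon,\log(M/\delta))$, one can compute a sequence $\boldsymbol\mu$ of at most $M$ merges such that, with probability at least $1-\delta$:

1. $\boldsymbol\mu$ is ε-greedy for $x$;
2. extending $\boldsymbol\mu$ to $M$ merges in any way adds at most $\varepsilon\,\kappa_x(\boldsymbol\mu^\star)$ to its utility;
3. $\kappa_x(\boldsymbol\mu)\ge(1-\varepsilon)\,\frac{1-e^{-2}}2\,\kappa_x(\boldsymbol\mu^\star)$.

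*Proof.* The string contains $\lfloor N/2\rfloor\ge N/3$ disjoint letter pairs. Hence $\kappa^\star:=\kappa_x(\boldsymbol\mu^\star)\ge\gamma N$ with $\gamma=1/(3|\Sigma|^2)$. Apply Theorem 4.4 with $f=\varepsilon\gamma N/M$, so that $\rho=M/(\varepsilon\gamma)$, and keep the first $M$ merges. This gives the runtime and item 1.

If there are fewer than $M$ merges, every further merge has gain below $f\le\varepsilon\kappa^\star/M$. This gives item 2, and Eq. (1) gives $\kappa_x(\boldsymbol\mu)\ge(1-\varepsilon)\kappa^\star/2$.

If there are $M$ merges, item 2 is vacuous. Let $D_i$ be $\kappa^\star$ minus twice the utility of the first $i$ merges. By Eq. (1), merge $i+1$ has gain at least $(1-\varepsilon)D_i/M$. So $D_{i+1}\le e^{-2(1-\varepsilon)/M}D_i$ while $D_i>0$, and $D_i$ never increases. Therefore $\kappa_x(\boldsymbol\mu)\ge\frac12(1-e^{-2(1-\varepsilon)})\kappa^\star$, and item 3 follows by concavity. ∎

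When $M\ge|\Sigma|^2$ one may take $\gamma=1/4$, since merging all letter pairs leaves no two single letters adjacent. The runtime then does not depend on the alphabet either.

**Proposition 4.6.** Let $\varepsilon<1/2$, let $2\le f\le N/2$ be an integer, and let $|\Sigma|>N$. Any algorithm that finds an ε-greedy sequence with floor $f$ with probability at least $2/3$ reads $\Omega(N/f)$ characters in expectation on some input.

*Proof.* Let $x^0$ consist of distinct letters other than $a$. For $1\le i\le\lfloor N/2f\rfloor$, obtain $x^i$ by overwriting the $i$th block of $2f$ positions with $a$'s. Every correct output for $x^i$ begins with $[a,a]$, and no correct output for $x^0$ does. So on $x^0$ the algorithm must read from each block with probability at least $1/3$. ∎

## 5 The Cost of Exact Training

A $p$-pass algorithm with memory $S$ reads $x$ from left to right $p$ times, keeps at most $S\ge 1$ bits between characters, and derives its output from its final state. It may be randomized, and its time is unrestricted.

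On bytes, $M$ passes and $O(M^2\log N)$ bits suffice for greedy BPE. Each pass streams $x$ through the merges found so far, each of which buffers one token, and keeps one counter per pair. We show that this number of passes is nearly optimal, even with far more memory.

**Theorem 5.1.** There is a constant $c>0$ with the following property. Suppose that, on every byte string of length at most $N$, a $p$-pass algorithm outputs the first $M$ merges of some greedy run with probability at least $2/3$. If $p\le cM/\log N$, then
$$S=\Omega\!\left(\frac N{p^4\log^5N}\right).$$

**Theorem 5.2.** Fix any polynomial-time tie-breaking rule. Given byte strings $x,w$ and a number $M$, it is P-complete under logspace reductions to decide whether one of the first $M$ greedy merges on $x$ has yield $w$.

Both theorems hold because greedy BPE can be made to execute programs.

**Definition 5.3.** A **table program** has gates $1,\dots,m$. Gate $i$ has inputs $i_1<\dots<i_k<i$, where $k\ge0$, and a truth table $T_i\colon\{0,1\}^k\to\{0,1\}$. Its value is $z_i=T_i(z_{i_1},\dots,z_{i_k})$. Each of the $2^k$ rows of $T_i$ **involves** the gates $i_1,\dots,i_k,i$. Two consecutive gates in this list form a **link**. The **wiring** is the program without its truth tables.

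**Proposition 5.4.** Consider a table program with $m$ gates and $\ell$ links in which each gate is involved in at most $B$ rows. Put $J=m+4\ell$, and assign each gate to Alice or Bob. There are a byte string $x=x_{\rm A}x_{\rm B}$ of length $O(BJ^3\log 2J)$, a number $M_0=O(J)$ and strings $w_1,\dots,w_m$ such that:

1. in every greedy run on $x$, one of the first $M_0$ merges has yield $w_i$ if and only if $z_i=1$;
2. for a fixed wiring and assignment, $M_0$ and the $w_i$ are fixed, $x_{\rm A}$ depends only on Alice's tables, and $x_{\rm B}$ depends only on Bob's.

For gates with at most two inputs, the construction takes logarithmic space.

*Proof.* See Appendix A. ∎

We also need a pointer-chasing bound with an independent function at each step. Its proof adapts the method of Yehudayoff (2020).

**Lemma 5.5.** Let $F_1,\dots,F_P\colon[n]\to[n]$ be independent uniformly random functions. Fix $v_0$ and let $v_t=F_t(v_{t-1})$. Alice holds the functions of even index and Bob those of odd index. They alternately send $P$ messages of $S$ bits each, Alice first. Any guess of $v_P$ made from the messages is correct with probability at most $2(PS+1)/n$.

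*Proof.* See Appendix A. ∎

*Proof of Theorem 5.1.* Let $P=2p$ and $n=2^b$. Use $b$ constant gates for the bits of $v_0$. For each $t\ge1$, use $b$ gates for the bits of $v_t$. Their inputs are the bits of $v_{t-1}$, and they are assigned to the holder of $F_t$. This program has $J\le10Pb$ and $B\le2bn$.

We may assume that $p\le N$. For $n\le N$, the string of Proposition 5.4 then has length at most $Cp^3n\log^5N$, for a constant $C\ge1$. Take $n$ to be the largest power of two for which this is at most $N$. If there is no such $n\ge8$, the claimed bound is trivial. We have $M_0=O(p\log N)$, which is at most $M$ when $c$ is small enough.

Alice and Bob simulate the algorithm on $x_{\rm A}x_{\rm B}$, each sending the memory state at the end of their half. This takes $2p$ messages. The last one determines the output, and a correct output determines $v_P$. Fixing the random bits and applying Lemma 5.5 gives $2(2pS+1)/n\ge2/3$. Hence $S=\Omega(n/p)$. ∎

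*Proof of Theorem 5.2.* Running greedy BPE decides the problem in polynomial time. A Boolean circuit with fixed inputs is a table program, so Proposition 5.4 gives a reduction from the circuit value problem, which is P-complete (Ladner, 1975). ∎

## 6 Conclusion

The cost of BPE training depends sharply on whether near-ties must be resolved. If they must, training can simulate arbitrary circuits, and a trainer with small memory needs nearly one pass per merge. If they need not, a sample of size nearly linear in the vocabulary suffices for every byte string. The optimal dependence on $\varepsilon$ and the exact trade-off between passes and memory remain open.

## 7 Limitations

The results are asymptotic, and we report no experiments. We have not optimized the powers of $\lambda$ and $1/\varepsilon$, and the sampling rate as stated is too conservative for practical use. An ε-greedy sequence is nearly greedy given its own earlier choices, so it need not resemble one particular greedy run. Item 3 of Corollary 4.5 is the only claim that relies on Eq. (1). Proposition 4.6 uses a large alphabet, and the hard strings of §5 are synthetic.

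## A Proofs

### Proof of Lemma 4.2

A part that is a run gives a fragment that is a run, because a leftover unmerged token is last and is deleted. So at most one fragment is ever not a run. After $s$ layers there are thus at most $s+1$ fragments, and they split into at most $s+2$ parts.

Let $y_s$ be the tokenization of $x$ after $s$ layers. We claim that the fragments can be placed as disjoint substrings of $y_s[I]$, leaving at most $U_s=\frac32s(s+3)$ of its tokens uncovered. This is clear for $s=0$. Given such a placement, consider the effect of $\Lambda=\Lambda_{s+1}$ on one part.

- **The part is $a^r$ with $[a,a]\in\Lambda$.** In $y_s$, every second inner boundary of the part is erased. So either $\lceil r/2\rceil$ or $\lfloor r/2\rfloor+1$ tokens of $y_{s+1}$ meet the part. All except possibly the first and last are copies of $[a,a]$ lying inside it. The new fragment consists of $\max(0,\lceil r/2\rceil-2)$ such copies. It can be placed among them, leaving at most three of the tokens that meet the part uncovered.
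- **Any other part.** Either it is $a^r$ with $[a,a]\notin\Lambda$, or it follows the initial run of its fragment. In the latter case, each of its maximal runs begins where a maximal run of $y_s$ begins. In both cases, Proposition 3.4 shows that the same inner boundaries are erased in $y_s$ as in the part alone. So the new fragment consists exactly of the tokens of $y_{s+1}$ that meet the part, except the first and last.

Each new fragment lies inside its part, so the new fragments are disjoint. An uncovered token of $y_{s+1}[I]$ either contains a previously uncovered token or meets a part. There are therefore at most $U_s+3(s+2)=U_{s+1}$ of them, which proves the claim.

Now cut $y[I]=y_t[I]$ into its fragments and single uncovered tokens. This takes at most $t+U_t=(3t^2+11t)/2\le4R^2-2$ cuts, since $t\le R-1$. Apply Proposition 3.1 to each cut. ∎

### Proof of Lemma 4.3

Assume $q<1$, since otherwise the estimate is exact. Condition on the history, fix $\mu$, and drop $\mu$ from the notation. Write $g=g_y(\mu)$.

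**Size of the terms.** The windows of one level are disjoint. By Lemma 4.2 and Proposition 3.1, their values $h_I\ge0$ sum to at most $g$. Hence
$$\sum_I|\Delta_I|\le2Hg.\tag{2}$$
In particular, $\hat g=0$ if $g=0$. The string $y[I]$ consists of $y[I']$, at most one further token, and $y[I'']$. So $0\le g_{y[I]}-g_{y[I']}-g_{y[I'']}\le2$, and Lemma 4.2 gives
$$|\Delta_I|\le2K.\tag{3}$$

**Bias.** Windows of level 0 have $h_I=0$, so $\mathbb E\,\hat g$ telescopes to the sum of $h_I$ over level $H$. Cutting $y$ into the strings $y[I]$ of that level and the remaining single tokens takes at most two cuts per window. Therefore
$$0\le g-\mathbb E\,\hat g\le K\lceil N/2^H\rceil\le\eta f/4+K\le\eta\theta/2.$$
The last step uses $f\le\theta$ and the fact that $q<1$ implies $K\le\eta\theta/4$.

**Concentration.** We need a tail bound proportional to $g$, so that rare pairs cost little in the union bound. Let $\xi_I$ indicate that $I$ is sampled, and put
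$$Z=q(\hat g-\mathbb E\,\hat g)=\sum_I(\xi_I-q)\Delta_I,\qquad s=\frac{\eta}{32KH}.$$
By Eq. (3), $s|\Delta_I|\le1$. Using $e^u\le1+u+u^2$ for $|u|\le1$, and then Eqs. (2) and (3),
$$\mathbb E\,e^{\pm sZ}\le\exp\Big(s^2q\sum_I\Delta_I^2\Big)\le\exp(4KHs^2qg)=\exp\Big(A\,\frac g{2\theta}\Big).$$
Since $g\le2\theta$, convexity gives $\mathbb E[\cosh(sZ)-1]\le\frac g{2\theta}(e^A-1)$. If $|\hat g-\mathbb E\,\hat g|\ge\eta\theta/2$, then $s|Z|\ge2A$. Also, $\cosh(2A)-1\ge\frac12(e^A-1)^2$. Markov's inequality now yields
$$\Pr\big[\,|\hat g-\mathbb E\,\hat g|\ge\eta\theta/2\,\big]\le\frac g{\theta\,(e^A-1)}.$$
The gains of all merges sum to at most $N$. So the estimate is inaccurate with probability at most $\rho/(e^A-1)=\delta/(2R)$. ∎

### Proof of Proposition 5.4

We first show how to make greedy BPE build a large alphabet out of bytes. Let $\Gamma_d=\{0,1\}\times\{0,1\}^2\times\{0,1\}^d$. The first bit of a letter is its *side*, the first three bits are its *header*, and the rest is its *payload*. Note that $|\Gamma_5|=256$.

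Call a string over $\Gamma_d$ **balanced** if all letters are equally frequent and the following holds for some probability distribution $\pi$ on pairs of headers. When the string is read cyclically, a uniformly random adjacent pair equals any given $((h,u),(h',u'))$ with probability at most $2\cdot4^{-d}\pi(h,h')$.

**Lemma A.1.** For $d\ge4$ there is an injective encoding $\varphi$ of $\Gamma_d$ by byte strings of a common length at most $d$, with the following property. Let $y=y'y''$, where $y''$ is balanced and $|y'|<|y''|/(2|\Gamma_d|)$. Then every greedy run on $\varphi(y)$ reaches $y$, up to renaming tokens. The number of merges this takes depends only on $d$ and is at most $2|\Gamma_d|$.

*Proof.* For $d\le5$ the letters are already bytes. For $d\ge6$, let $e=\lfloor d/2\rfloor+1$, so that $4\le e<d$ and $d\in\{2e-2,2e-1\}$. Split a payload as $(\tau,l,w)$, with $2$, $e$ and $d-e-2$ bits. The header $h$ and $w$ together have $e-1$ or $e$ bits. Let $o$ be their concatenation, padded with a zero to $e$ bits if necessary. Encode the letter by two letters of $\Gamma_e$:
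$$\psi(h,(\tau,l,w))=(0,\tau,l)\ (1,\tau,l\oplus o).$$
This map is injective. For a fixed header and a uniform payload, each of the two letters is uniform on its side of $\Gamma_e$.

Call an adjacent pair of an encoded string *inner* if it lies within a codeword, and *outer* otherwise. The sides tell the two kinds apart. In $\psi(y'')$, read cyclically:

- all letters are equally frequent;
- each codeword is a fraction $2^{-d-3}\le2\cdot4^{-e}/4$ of the inner pairs, and inner pairs use 4 header pairs;
- each outer pair is a fraction at most $2\cdot4^{-e}/16$ of the outer pairs, because $y''$ is balanced, and outer pairs use 16 header pairs.

So $\psi(y'')$ is balanced. The length condition also carries over to $\psi(y')\psi(y'')$.

In $\psi(y)$, every codeword has gain at least $|y''|/|\Gamma_d|$. Since $2\cdot4^{-e}/16\le1/(2|\Gamma_d|)$, every outer pair has gain at most $|y''|/(2|\Gamma_d|)+|y'|$, which is strictly smaller. By Proposition 3.2, the gains at outer boundaries never increase. Merging one codeword does not affect the others. Hence greedy BPE first merges exactly the $|\Gamma_d|$ codewords, and reaches $y$.

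Now recurse on $\Gamma_e$. Each step doubles the code length and at least halves $d-2$, so the final code length is at most $d$. The alphabet sizes are distinct powers of two, so they sum to at most $2|\Gamma_d|$. ∎

**The words.** Let $G=|\Gamma_d|$ be the least power of two with $G\ge256J$. Call the letters of side 1 *separators*. Give each gate $i$ its own three letters $a_i,b_i,c_i$ of side 0. Its *literals* are $L_i^1=a_ib_i$ and $L_i^0=b_ic_i$, and $L_i^v$ is *true* if $v=z_i$. For every gate $i$ and every row $v$ of its table, form the **row word**
$$L_{i_1}^{v_1}\cdots L_{i_k}^{v_k}\,L_i^{T_i(v)}.$$
The *connectors* of a link $(i,j)$ are the four two-letter words in $\{b_i,c_i\}\times\{a_j,b_j\}$. List the **clock words** in the following order: for $i=1,\dots,m$, first the *triple* $a_ib_ic_i$, and then the connectors of all links $(i,j)$. There are $J$ clock words, and no two share a pair. Take $W_r=8B(2J-r)$ copies of the $r$th one. With $W=8BJ$, we have $W\le W_r<2W$.

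**The string.** Let $y'$ list Alice's row words, then Bob's, and then all copies of the clock words. Follow each word by a separator, using the separators in cyclic order. Then $|y'|\le3mB+8JW\le9JW$. Each separator is used at most $18JW/G+1\le W/4$ times.

Let $E$ concatenate, in lexicographic order, all two-letter words made of a side-0 letter followed by a separator. Read cyclically, $E$ contains each ordered pair of letters from opposite sides exactly once. So $y''=E^{W/2}$ is balanced. Its length is $WG^2/4$, which exceeds $2G|y'|$.

Put $x=\varphi(y'y'')$ and $w_i=\varphi(a_ib_i)$. Let $x_{\rm A}$ be the prefix that encodes Alice's row words and their separators. The length bound and the dependence on the tables are immediate. For gates with at most two inputs, all loops in the construction have polynomial range, so it takes logarithmic space. By Lemma A.1, it remains to follow greedy BPE on $y'y''$.

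**The order of merges.** We claim that greedy BPE turns the clock words into single tokens in their listed order, and does nothing else until they are finished. Suppose this has held so far, and the $r$th clock word is the first unfinished one.

Its current pairs have gain at least $W_r$. A boundary next to a separator starts with gain at most $W/2+W/4<W$, and this never increases. Row words contribute at most $B$ to any gain, since a letter occurs at most once per row word and in at most $B$ of them. So every other pair inside a word has gain at most $(W_r-8B)+B<W_r$. This proves the claim.

Finishing the clock words takes $J+m$ merges. Let $M_0$ be this number plus the number of merges in Lemma A.1.

**The values.** We show by induction on $i$ that the first merge in triple $i$ is the true literal of gate $i$. Consider a literal in a row word. Only three of the merges above can touch its letters. In order of time, they are the connector on its left, the literal itself, and the connector on its right. Call the literal *intact* if the connector on its left has not been applied in this word when its gate's triple begins. The first literal of a word is intact.

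By induction, a literal of a gate before $i$ is merged exactly when it is intact and true. The connector on its right is then applied exactly when the literal was not merged. Consequently, a literal of gate $i$ is intact if and only if all earlier literals in its word are true.

Now compare the gains of $L_i^0$ and $L_i^1$ when triple $i$ begins. The triple contributes equally to both. So do the rows of any later gate that has $i$ as an input, because flipping that input is a bijection on the rows whose earlier literals are true. Among the rows of gate $i$ itself, exactly one has an intact last literal, and that literal is $L_i^{z_i}$. The true literal therefore wins by one, which completes the induction.

Among the first $M_0$ merges, only $[a_i,b_i]$ can have yield $w_i$. This gives item 1. ∎

### Proof of Lemma 5.5

We may assume that the protocol is deterministic. For a distribution $\alpha$ on $[n]$, let $\mathrm{ex}(\alpha)=\sum_w\max(0,\alpha(w)-2/n)\in[0,1]$. For every $\phi\colon[n]\to[0,1]$,
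$$\mathbb E_\alpha\,\phi\le\mathrm{ex}(\alpha)+\frac2n\sum_w\phi(w).\tag{4}$$
Also, $\mathrm{ex}(\alpha)$ is at most the KL divergence of $\alpha$ from uniform, in nats. This follows by applying $u\ln u-u+1\ge\max(0,u-2)$ to $u=n\alpha(w)$ and averaging over $w$.

Let $\Pi_t$ be the first $t$ messages and $Z_t=(\Pi_t,F_1,\dots,F_{t-1})$. Note that $Z_t$ determines $v_{t-1}$. Define
$$\phi_t(w)=\mathrm{ex}\big(\mathrm{law}(F_t(w)\mid Z_t)\big),\qquad e_t=\mathbb E\,\phi_t(v_{t-1})=\mathbb E\,\mathrm{ex}\big(\mathrm{law}(v_t\mid Z_t)\big).$$
Alice's first message is independent of $F_1$, so $e_1=0$.

Let $t\ge2$. Given $Z_{t-1}$, the two players' inputs are independent, by the rectangle property of protocols. Both $F_{t-1}$ and message $t$ come from the player who does not hold $F_t$. Hence $F_t$ has the same law given $Z_t$ as given $Z_{t-1}$, and $\phi_t$ is determined by $Z_{t-1}$. Applying Eq. (4) to the law of $v_{t-1}$ given $Z_{t-1}$,
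$$e_t-e_{t-1}\le\frac2n\sum_w\mathrm I(F_t(w);Z_t)\le\frac2n\,\mathrm I(F_t;Z_t)\le\frac2n\,\mathrm I(F_t;\Pi_P\mid F_1,\dots,F_{t-1}).$$
The last two steps use the independence of the entries of $F_t$ and of the functions. By the chain rule, $e_P\le2PS/n$. A guess is determined by $Z_P$, so by Eq. (4) it is correct with probability at most $e_P+2/n$. ∎

## B BPE Modifications

### B.1 Word Boundaries and Overlapping Counts

To forbid merges across words, insert a delimiter and give gain zero to every pair that contains it. To rank pairs as Sennrich et al. (2016) do, let $g_y$ count overlapping occurrences. Under either change, Propositions 3.1, 3.2 and 3.4 still hold, and the entries of $g_y$ still sum to at most $N$. So Theorem 4.4 holds with the same proof.

In the construction for §5, no two adjacent tokens are equal during the first $M_0$ merges. Theorems 5.1 and 5.2 therefore also hold for overlapping counts.

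### B.2 Ordinary BPE on a Subsample

Greedy BPE can overfit a reused sample, in the sense of adaptive data analysis (Dwork et al., 2015). This happens even when words have at most four letters.

**Proposition B.1.** Let $M=4m+1$, let $k$ be a positive multiple of 4, and let $f=mk$. There is a corpus of words of total length $N=\Theta(Mf)$ with the following property. Keep each word occurrence independently with probability $1/(2k)$, which leaves $\Theta(M^2)$ characters in expectation, and run greedy BPE on this sample. With probability tending to 1 as $m\to\infty$, the $M$th merge has gain $f$ on the corpus while a merge of gain $5f/4$ is available.

*Proof.* For each $i\le m$, take $40f$ copies of $a_ib_ic_i$ and $10f$ copies of each of $va_i$ and $c_iu$. Take $k$ copies of each of the *test words* $uva_ib_i$ and $b_ic_iuv$. Finally, add $5f/4$ copies of $rs$.

Let $X_i$ and $Y_i$ count the sampled copies of the two test words. They are independent with mean $1/2$, so $\mathbb E\max(X_i,Y_i)\ge1-\mathbb E[X_iY_i]=3/4$. By the Chernoff and Chebyshev inequalities, the following all hold with probability tending to 1:

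- every word's sampled count is within $o(m)$ of its mean;
- $\sum_i(X_i+Y_i)=m+o(m)$;
- $\sum_i\max(X_i,Y_i)\ge3m/4-o(m)$.

Greedy BPE on the sample then spends $2m$ merges on the words $a_ib_ic_i$. It chooses $[a_i,b_i]$ if $X_i>Y_i$ and $[b_i,c_i]$ if $Y_i>X_i$. Next it makes the $2m$ merges $[v,a_i]$ and $[c_i,u]$. For each $i$, the pair $uv$ now survives exactly in the test word that contains the chosen merge.

On the sample, $[u,v]$ thus has gain $\sum_i\max(X_i,Y_i)$. The merge $[r,s]$ has gain $5m/8+o(m)$, and all others have gain $o(m)$. So the $M$th merge is $[u,v]$. On the corpus its gain is $mk=f$, whereas that of $[r,s]$ is $5f/4$. ∎
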